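# Attracting saddle points for the method of moving asymptotes with a line search

Claude

*Autonomous unpublished manuscript*

**Abstract** A line search makes the method of moving asymptotes converge to stationary points. We ask whether it also avoids saddle points. We consider all strategies that compute the distances to the asymptotes from the signs of a variable's earlier steps, keep them between positive bounds, and forget the past after a long monotone or alternating run. Let the Armijo constant be less than 1/2 and the reduction factor at most 1/2. Unless such a strategy settles on one constant distance for both asymptotes, there is a bound-constrained problem on which the method converges to a nondegenerate saddle point from an open set of starting points. This persists under $C^2$-small changes of the objective. For equal constant distances, the local basin of every interior nondegenerate saddle point has density zero. For the usual oscillation rule with bounded distances and the usual factors, three variables suffice for failure.

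## 1 Introduction

The method of moving asymptotes (MMA) of Svanberg (1987) treats problems of the form

$$\min_{x\in X} f(x)\quad\text{s.t. } h_j(x)\le 0,\quad j=1\dots M, \tag{1}$$

where $X\subset\mathbb R^n$ is a box, by means of convex separable approximations. Two asymptotes per variable control their curvature. Zillober (1993) added a line search on an augmented Lagrange function and called the result sequential convex programming (SCP). Under regularity assumptions, his Theorem 3.11 shows that all accumulation points are stationary. The later convergence theorems of Zillober (2001) and Svanberg (2002) also conclude with stationarity. The 1993 paper closes by asking for further study of the choice of asymptotes.

For the gradient method more is known. With a small constant step it avoids strict saddle points from almost every starting point, and so do coordinate descent and mirror descent (Lee *et al.* 2019). Muşat and Boumal (2025, 2026) obtained avoidance for a modified Armijo search and for variable step sizes. They also give an example in which an open set is mapped onto a saddle point, but it disappears when the step size is perturbed. Projected gradient steps can be attracted to a saddle point on the boundary (Nouiehed *et al.* 2018). We know of no published result of either kind for MMA.

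We show that the convergence theory of SCP cannot be improved in this direction. Practical strategies move the asymptotes according to whether a variable oscillates. Within the class of bounded, forgetful sign rules defined below, we prove that *every* rule which keeps reacting to the signs makes some saddle point attracting. Constant but unequal distances do the same. The saddle points are interior and nondegenerate, the objective decreases in every iteration, and the failure is stable under perturbation. The dimension of the example depends on the rule.

The mechanism is stabilization by periodically varying coefficients, familiar from Kapitza's pendulum and from vibrational control (Meerkov 1980). The difficulty here is that the iteration has to generate the periodic signal itself, through its own signs and step sizes.

Section 2 describes the method and the class of rules. Section 3 reduces the question to linear algebra and treats equal constant distances. Section 4 gives the example with three variables, and Section 5 proves the general theorem.

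## 2 SCP and sign rules

It suffices to consider (1) with $M=0$ and $X=[-1,1]^n$. At an iterate $x$ we write $g=\nabla f(x)$. The distances to the asymptotes are $p_i=U_i-x_i$ and $q_i=x_i-L_i$. For fixed $\epsilon>0$ and $0<\omega<1$, the subproblem of Zillober (1993) minimizes

$$\sum_{g_i\ge0}\frac{p_ig_i\Delta_i+\epsilon\Delta_i^2}{p_i-\Delta_i}+\sum_{g_i<0}\frac{q_ig_i\Delta_i+\epsilon\Delta_i^2}{q_i+\Delta_i}$$

subject to $x+\Delta\in X$ and $-\omega q_i\le\Delta_i\le\omega p_i$.

SCP then raises the penalty parameter $r$ if a descent test fails. Finally it moves $x$ and the multiplier vector $u$ towards the solution of the subproblem. The step size is the first of $1,\psi,\psi^2,\dots$ that passes the Armijo test, with constant $c$, for the augmented Lagrange function $\Phi_r$. Throughout we start with $u=0$ and assume

$$0<c<\tfrac12,\qquad 0<\psi\le\tfrac12 .$$

This includes the values $c=0.001$, $\psi=0.5$ suggested by Zillober. With $K:=2(1-c)$ we have $\psi K<1<K$.

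*Lemma 2.1.* Let $u=0$, let $x$ be interior, and put

$$d_i=\begin{cases}p_i\big(\sqrt{1+g_i/\epsilon}-1\big),&g_i\ge0,\\ -q_i\big(\sqrt{1-g_i/\epsilon}-1\big),&g_i<0.\end{cases}\tag{2}$$

If $\Delta=-d$ satisfies the bounds of the subproblem strictly, then $u$ and $r$ do not change. The next iterate is $x-\sigma d$, where $\sigma$ is the first trial step with

$$f(x-\sigma d)\le f(x)-c\sigma g^Td. \tag{3}$$

*Proof.* For $g_i\ge0$ and $s=p_i-\Delta_i$, the $i$-th term equals $(g_i+\epsilon)p_i^2/s+\epsilon s$ up to a constant. Minimizing over $s$ gives (2), and the other sign is symmetric. No bound is active, so the multipliers of the subproblem vanish. Moreover $\Phi_r(\cdot,0)=f$ on $X$.

The descent test is $g^Td\ge\eta\|d\|^2/4$, where $\eta=\epsilon\min_i\min(p_i,q_i)^2/(p_i+q_i)^3$. It holds because $g_id_i\ge2\epsilon d_i^2/\max(p_i,q_i)\ge 2\eta d_i^2$. ∎

In such an iteration we say that variable $i$ reads the letter $+$ if $g_i\ge0$, and the letter $-$ otherwise. The letters record the directions of its steps.

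*Definition 2.2.* A *sign rule* consists of a set of states, two distances $p(z),q(z)$ for each state $z$, and a successor state for each state and letter. All distances lie in a fixed compact subset of $]0,\infty[$. Each variable carries its own state, uses the distances of that state, and then passes to the successor.

The rule is *forgetful* if, for some $m$, each of the three words $+^m$, $-^m$, $(+-)^m$ leads to a state that does not depend on the state before the word. Let $z_+$ be the state after $+^m$. The states reachable from $z_+$ are called *recurrent*. The rule is *static* if $p$ and $q$ equal one and the same constant on the recurrent states.

The set of states may be infinite. In automata theory, words with the above property are called synchronizing. Every rule that depends only on a fixed number of recent signs is forgetful.

The main example is the *oscillation rule*, with parameters $0<t<1<t'$ and $0<d_{\min}<d_{\max}$. Its state consists of $p$, $q$ and the last letter. Both distances are multiplied by $t'$ if the new letter repeats the last one, and by $t$ otherwise. They are then projected onto $[d_{\min},d_{\max}]$. An initial state without a stored letter leaves them unchanged. This rule is forgetful and not static. Svanberg (2002) uses it with $t=0.7$, $t'=1.2$. Zillober (1993) uses $t=0.7$, $t'=1/t$, and states the rule without the projection.

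The *gain* of a variable in an iteration is $p/(2\epsilon)$ if it reads $+$, and $q/(2\epsilon)$ if it reads $-$. If $D$ is the diagonal matrix of gains, then (2) gives

$$d=Dg+O(\|g\|^2). \tag{4}$$

*Definition 2.3.* A *saddle point* is an interior stationary point $x^*$ with nonsingular indefinite Hessian. For given initial states and a ball $V$ about $x^*$, its *local basin* is the set of starting points whose iterates stay in $V$ and converge to $x^*$. We call $x^*$ *attracting* if, for every $V$, the local basin has positive lower Lebesgue density at $x^*$.

A rule is *robustly trapped in dimension $n$* if the following holds for every choice of initial states. There are $f\in C^\infty(X)$, a neighbourhood $\mathcal F$ of $f$ in $C^2(X)$, and a non-empty open set $\mathcal O\subset X$, such that SCP converges to a saddle point for every objective in $\mathcal F$ and every starting point in $\mathcal O$.

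## 3 Stable cycles

From now on a forgetful sign rule is fixed.

*Definition 3.1.* Let $H$ be symmetric and nonsingular. A *stable cycle* of $H$ consists of vectors $g^0,\dots,g^{N-1}$ without zero components, recurrent states $z_1,\dots,z_n$, step sizes $\sigma_k\in\{1,\psi,\psi^2,\dots\}$ and a number $0<\rho<1$, with the following properties.

- (a) The signs of $g_i^0,\dots,g_i^{N-1}$ lead from $z_i$ back to $z_i$. We denote the gain matrices met on the way by $D_0,\dots,D_{N-1}$.
- (b) $g^{k+1}=(I-\sigma_kHD_k)g^k$, where $g^N:=\rho g^0$.
- (c) The numbers
$$R_k=\frac{(D_kg^k)^TH(D_kg^k)}{(g^k)^TD_kg^k}$$
satisfy $\sigma_kR_k<K$, and also $\sigma_kR_k>\psi K$ unless $\sigma_k=1$.
- (d) $\rho$ is an algebraically simple eigenvalue of $\mathcal M=(I-\sigma_{N-1}HD_{N-1})\cdots(I-\sigma_0HD_0)$, and all other eigenvalues have smaller modulus.

*Lemma 3.2.* Let $H$ have a stable cycle. There is an open cone $C\ni g^0$ such that every closed ball $V\subset\operatorname{int}X$ about $0$ admits a $\delta>0$ with the following property. Suppose that

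$$\|\nabla^2f-H\|\le\delta\ \text{ on }V,\qquad x^0\in\tfrac12V,\qquad \nabla f(x^0)\in C,\qquad\|\nabla f(x^0)\|\le\delta .$$

Then SCP, started in the states $z_i$, stays in $V$ and converges R-linearly to a stationary point whose Hessian has the inertia of $H$.

*Proof.* Write $g=\ell(g)g^0+g'$, with $g'$ in the $\mathcal M$-invariant complement of $g^0$. On this complement choose a norm $|\cdot|$ in which $\mathcal M$ has norm less than $\rho$. Put $C=\{g:|g'|<\zeta\ell(g)\}$. For small $\zeta>0$, recursion (b) started at any non-zero point of $\overline C$ reproduces the signs of the cycle and the strict inequalities (c). By compactness this holds uniformly on the unit vectors of $\overline C$.

As long as the trial points lie in $V$, Taylor's formula shows that (3) is equivalent to $\sigma d^T\hat Hd\le Kg^Td$ for some $\hat H$ with $\|\hat H-H\|\le\delta$. Also,

$$\nabla f(x-\sigma d)=g-\sigma Hd+O(\delta\|d\|).$$

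For small $\delta$, Lemma 2.1, (4) and induction show that the first $N$ iterations use the signs, gains and step sizes of the cycle, and that

$$\nabla f(x^N)=\mathcal M\nabla f(x^0)+O(\delta\|\nabla f(x^0)\|).$$

Hence $\nabla f(x^N)\in C$, the value of $\ell$ is multiplied by at most $(1+\rho)/2$, and the states are again $z_i$.

The argument can be repeated indefinitely. Indeed, the gradients decrease geometrically, so the lengths of all vectors $d$ add up to $O(\delta)$ and all trial points remain in $V$. The limit is stationary, and its Hessian lies within $\delta$ of $H$. ∎

*Corollary 3.3.* If an indefinite $n\times n$ matrix $H$ has a stable cycle, then $0$ is an attracting saddle point of $\frac12x^THx$ for the initial states $z_i$. Moreover, the rule is robustly trapped in dimension $n$.

*Proof.* Each local basin contains all small $x$ with $Hx\in C$. This proves the first claim.

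Now let arbitrary initial states be given. For each $i$, some word beginning with $+^m$ leads to $z_i$. By adding letters $+$ in front, we give these words a common length $P$. Let $s^k\in\{\pm1\}^n$, $0\le k<P$, collect their letters, and put

$$x^k=\zeta\sum_{l=k}^{P-1}3^{-l}s^l,\qquad k=0\dots P.$$

These points are distinct. For small $\zeta>0$, the steps between them satisfy all bounds strictly.

Choose a closed ball $V$ about $0$ that excludes $x^0,\dots,x^{P-1}$. Replace $x^P=0$ by a small positive multiple of $H^{-1}g^0$. By (2), each difference $x^k-x^{k+1}$ is the vector $d$ belonging to some gradient with signs $s^k$.

Take a smooth $f$ that equals $\frac12x^THx$ on $V$ and is affine near $x^0,\dots,x^{P-1}$, with these gradients. Choose its values at these points so that (3) holds strictly with $\sigma=1$. Then SCP reaches $x^P$ in the states $z_i$. For nearby objectives and starting points it reads the same letters and arrives near $x^P$, where Lemma 3.2 applies. ∎

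We shall verify (d) by a standard perturbation result (Kato 1976, Chapter II, §2.3).

*Lemma 3.4.* Let $\mathcal M(\tau)$ be a real matrix polynomial. Let $\rho_0>0$ be a semisimple eigenvalue of $\mathcal M(0)$ whose modulus exceeds that of all other eigenvalues, with eigenspace $E$ and spectral projection $\Pi$. Suppose that

$$A=\rho_0^{-1}\,\Pi\mathcal M'(0)|_E$$

has an algebraically simple real eigenvalue $\alpha$ with eigenvector $\xi$, and that its other eigenvalues have real part less than $\alpha$. Then, for small $\tau>0$, $\mathcal M(\tau)$ has a simple, real, strictly dominant eigenvalue $\rho_0(1+\tau\alpha+o(\tau))$, with an eigenvector tending to $\xi$.

*Proof.* The invariant subspace issuing from $E$ is analytic in $\tau$. If we identify it with $E$ through $\Pi$, then $\mathcal M(\tau)$ acts on it as $\rho_0(I+\tau A+O(\tau^2))$. ∎

Static rules are settled by the usual argument along a direction of negative curvature.

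*Theorem 3.5.* For a static rule with recurrent initial states and $f\in C^2$, the local basin of a saddle point $x^*$ has density zero at $x^*$ whenever $V$ is small enough.

*Proof.* All gains equal one number $a$. In a small ball $V$, the step sizes are bounded below by some $\underline\sigma>0$, and each iteration lowers $f$ by at least a fixed multiple of $\|g^k\|^2$.

Let $x^0$ be in the local basin and put $\delta=\|x^0-x^*\|$. The total decrease of $f$ is $O(\delta^2)$. Hence $g^k$ and $x^k-x^*$ are $O(\delta)$, uniformly in $k$.

Let $e$ be a unit eigenvector of $\nabla^2f(x^*)$ with eigenvalue $-\gamma<0$. Uniformly in $k$,

$$|e^Tg^{k+1}|\ge(1+\underline\sigma a\gamma)|e^Tg^k|-o(\delta).$$

Since $g^k\to0$, this forces $e^Tg^0=o(\delta)$. Thus $e^T(x^0-x^*)=o(\|x^0-x^*\|)$ on the local basin, which therefore has density zero. ∎

## 4 An example with three variables

We use two full steps followed by one short step. The full steps excite a direction of large curvature, and the short step removes the excitation. Since the gains differ between the steps, a net displacement remains along a flat direction, and this displacement is uphill.

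*Lemma 4.1.* Suppose that the words $++-$, $+-+$, $+++$ lead three recurrent states back to themselves, with gain matrices

$$D_0=\operatorname{diag}(a,a,e),\quad D_1=\operatorname{diag}(a,b,e),\quad D_2=\operatorname{diag}(b,a,e),\qquad a<b.$$

Then some indefinite $3\times3$ matrix has a stable cycle.

*Proof.* Let $\sigma$ be a small power of $\psi$, and take the step sizes $1,1,\sigma$. Put

$$\Lambda=\frac1{\sigma(a+b)},\qquad v=(1,-1,0)^T,\qquad\theta=\Lambda^{7/4},\qquad g^0=(a,b,\theta)^T.$$

First consider the singular matrix $\Lambda vv^T$. Recursion (b) gives

$$g^1=g^0+W_1v,\qquad g^2=g^0-W_2v,\qquad g^3=g^0,$$

where

$$W_1=\Lambda a(b-a),\qquad W_2=\Lambda(a+b)(W_1-b+a)-W_1 .$$

These numbers are positive and of order $\Lambda$ and $\Lambda^2$, respectively, so the signs are the required ones for small $\sigma$. Further, $R_0=O(\Lambda/\theta^2)$ and $R_1=O(\Lambda^3/\theta^2)$ tend to zero, while

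$$\sigma R_2=\frac{(a+b)W_2^2}{b(a-W_2)^2+a(b+W_2)^2+e\theta^2}\to1 .$$

Hence (c) holds for small $\sigma$.

Let $Z$ be the matrix with columns $(1,1,0)^T/\sqrt2$ and $(0,0,1)^T$. We have $Z^T\mathcal M=Z^T$ and $v^TD_2\mathcal M=0$. So $\mathcal M$ is the projection along $v$ onto $E=\operatorname{span}\{(a,b,0)^T,(0,0,1)^T\}$.

For any initial vector $g\in E$, the total displacement satisfies

$$Z^T\sum_k\sigma_kD_kg^k=YZ^Tg,\qquad Y=\operatorname{diag}\big(-\mu,(2+\sigma)e\big),$$

where

$$(a+b)\mu=(b-a)(W_1+\sigma W_2)-(2a^2+ab+b^2+2\sigma ab).$$

Thus $\mu$ is positive and of order $\Lambda$. With $\xi=Z^Tg^0$, we also have $\xi^TY\xi>0$ for small $\sigma$. Fix such a $\sigma$ and define

$$G=2Y^{-1}-\frac{\xi\xi^T}{\xi^TY\xi},\qquad H=\Lambda vv^T+\tau ZGZ^T .$$

The matrix $GY$ has the eigenvalues $1$ and $2$, the first with eigenvector $\xi$. Hence $\det G=2/\det Y<0$, and $H$ is nonsingular and indefinite for $\tau>0$.

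In the coordinates $Z^Tg$ on $E$, the matrix $A$ of Lemma 3.4 is $-GY$. For small $\tau$ we obtain a simple dominant eigenvalue $\rho=1-\tau+o(\tau)$, with an eigenvector close to $g^0$. The signs and (c) persist by continuity. ∎

*Theorem 4.2.* The following rules have an attracting saddle point for a quadratic in three variables and suitable recurrent initial states. They are robustly trapped in dimension three.

- (1) The oscillation rule with $tt'\le1$ and any $0<d_{\min}<d_{\max}$.
- (2) Every forgetful rule for which $p$ and $q$ are different constants on the recurrent states.

*Proof.* (1) Take the states $(d_{\min},d_{\min},-)$, $(d_{\min},d_{\min},+)$ and $(d_{\max},d_{\max},+)$. For the first two variables, a repeated $+$ raises the distances to $\min(t'd_{\min},d_{\max})$ just before the letter $-$ is read. Since $tt'\le1$, they then return to $d_{\min}$. The third state does not change. So Lemma 4.1 and Corollary 3.3 apply.

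(2) The recurrent states are indistinguishable and may be merged into one. The reflection $x\mapsto-x$ interchanges the two letters and the two distances, so we may assume $p<q$. Take $a=e=p/(2\epsilon)$ and $b=q/(2\epsilon)$. ∎

*Remark.* Part (1) covers both parameter choices quoted in Section 2, and every iterate of its cycle lies midway between its asymptotes. Constant unequal distances form a continuous strategy in the sense of Zillober (1993). Since no constraint becomes active, the runs in that case satisfy all hypotheses of his Theorem 3.11.

## 5 Arbitrary sign rules

A general rule may react only to one long word, which the iteration must then produce by itself. We first construct variables that emit one pulse in each iteration of a period. With these pulses we can prescribe the signs of further variables. Some of the further variables stabilize the pulses, and two of them carry the negative curvature.

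Until Theorem 5.6 we assume that $p$ is not constant on the recurrent states. Multiplying all gains by a constant and dividing $H$ by it preserves stable cycles. We may therefore assume that the letter $+$ has gain $1$ in the state $z_+$.

There is a word, beginning with $+^m$, whose last letter is a $+$ with gain $\bar e\ne1$. Further letters $+$ lead back to $z_+$. After prolonging the word if necessary, we may assume that all these further letters have gain $1$. Let $J>m$ be its length, and put $N=3J$.

Times are taken modulo $N$. Let $\pi_l$ be the periodic pattern in which this word occupies the *window* $l-J+1,\dots,l$ and all other letters are $+$. Its gain is $\bar e$ at time $l$ and $1$ outside the window.

Every pattern used below contains $+^m$ or $(+-)^m$. It therefore determines a periodic sequence of recurrent states, as required in Definition 3.1(a).

The step sizes are

$$\sigma_k=\kappa^k,\qquad k=0\dots N-1,$$

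where $\kappa$ is a power of $\psi$. Unless stated otherwise, limits refer to $\kappa\to0$.

### 5.1 Pulses

Take $N$ variables, numbered $i=0\dots N-1$. Variable $i$ is to have the sign $(-1)^k$ at times $k\le i$, and the sign $+$ afterwards. Let $a_i^k$ be the resulting gains and $D_k=\operatorname{diag}(a_i^k)$. The gains do not depend on $\kappa$, and $a_0^k=1$.

*Lemma 5.1.* Fix a sufficiently small $\vartheta>0$. For small $\kappa$ there are a positive definite matrix $H_0=\operatorname{diag}(\lambda_i)$ and vectors $g^k$ with the above signs such that

$$g^{k+1}=(I-\sigma_kH_0D_k)g^k,\qquad g^N=\tfrac12g^0,$$

and the following statements hold.

- (a) $\lambda_0\to\frac12$, $g_0^0=\vartheta$, and $g_0^k\to\vartheta/2$ for $k\ge1$. For $i\ge1$ we have $g_i^k\to(-1)^i\delta_{ik}$.
- (b) Condition (c) of Definition 3.1 holds.
- (c) For $i\ge1$,
$$\frac{\lambda_i\sigma_kg_i^0}{g_i^{k+1}}\to-\frac{\delta_{k0}}{a_i^0}+\frac{2\delta_{ki}}{a_i^i}.$$
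- (d) $\chi_i:=\sum_k\sigma_ka_i^kg_i^k/g_i^{k+1}\ne0$ for all $i$.
- (e) The displacements $s^k=\sigma_kD_kg^k$, $k=0\dots N-1$, are linearly independent.

*Proof.* We need $\prod_k(1-\sigma_k\lambda_ia_i^k)=\frac12$ for each $i$. For $i=0$ there is a solution $\lambda_0\to\frac12$, and all factors are positive.

For $i\ge1$, let $\sigma_i\lambda_ia_i^i$ range over $[\frac12,2]$. The factors with $k<i$ tend uniformly to $-\infty$, and those with $k>i$ tend to $1$. The factor with $k=i$ changes sign. By the intermediate value theorem there is a solution with $\sigma_i\lambda_ia_i^i\to1$.

Normalize by $g_0^0=\vartheta$ and $g_i^i=(-1)^i$ for $i\ge1$. The signs are then as prescribed, and for $i\ge1$

$$g_i^k=O(\sigma_i/\sigma_k)\quad(k<i),\qquad g_i^k/g_i^0\to\tfrac12\quad(k>i). \tag{5}$$

This proves (a).

The numerator of $\sigma_kR_k$ is $\sum_i\sigma_k\lambda_i(a_i^kg_i^k)^2$. The terms with $i>k$ tend to zero by (5). Those with $i<k$ do so because $\sigma_k\lambda_i\to0$. Hence

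$$R_0\to\tfrac12,\qquad\sigma_kR_k\to\frac{a_k^k}{a_k^k+\vartheta^2/4}\quad(k\ge1).$$

This gives (b) if $\vartheta$ is small.

For $k<i$, the quotient in (c) equals

$$\frac{\lambda_i\sigma_k}{1-\sigma_k\lambda_ia_i^k}\cdot\frac{g_i^0}{g_i^k}.$$

It tends to $-1/a_i^0$ if $k=0$, and to zero otherwise. For $k\ge i$ the limit follows from (5).

In (d), all terms are positive if $i=0$. If $i\ge1$, the term $k=i$ of $\lambda_i\chi_i$ tends to infinity in modulus, and the others are bounded.

By (a), the vectors $g^0,\dots,g^{N-1}$ form a basis. The vectors $H_0s^k=g^k-g^{k+1}$ have sum $g^0/2$, so their span contains this basis. This proves (e). ∎

This is not yet a stable cycle, since its matrix $\mathcal M$ equals $\frac12I$.

### 5.2 Attaching further variables

*Definition 5.2.* A *block* consists of

- a nonsingular symmetric matrix $H'$;
- for each of its variables, the constant pattern $+$ or a pattern $\pi_l$, with gain matrices $D_k'$ such that $(I-\sigma_{N-1}H'D'_{N-1})\cdots(I-\sigma_0H'D'_0)$ is nilpotent;
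- arbitrary vectors $w^0,\dots,w^{N-1}$ with these signs.

By Lemma 5.1(e), there is a unique matrix $B$ with

$$w^{k+1}=(I-\sigma_kH'D_k')w^k-Bs^k,\qquad w^N=\tfrac12w^0. \tag{6}$$

Let $w_{(j)}^k$ solve (6) when all components of $s^k$ except the $j$-th are replaced by zero. Nilpotency makes this solution unique, so $w^k=\sum_jw_{(j)}^k$. We associate with the block the $N\times N$ matrix

$$S_{ij}=-\sum_{k=0}^{N-1}\frac{\sigma_k\,(B^TD_k'w_{(j)}^k)_i}{g_i^{k+1}}. \tag{7}$$

Multiplying all $w^k$ by $\zeta>0$ multiplies $S$ by $\zeta^2$. A direct sum of blocks is a block, and the matrices $S$ add.

Let $A$ agree with $S$ off the diagonal and have zero row sums. We call the block *stabilizing* if $0$ is an algebraically simple eigenvalue of $A$ and all other eigenvalues have negative real part. This property is preserved under small changes of $S$.

*Lemma 5.3.* For every stabilizing block there is a matrix that has a stable cycle and as many negative eigenvalues as $H'$.

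*Proof.* For a diagonal matrix $\Omega$ and $\tau>0$ put

$$H=\begin{pmatrix}H_0+\tau\Omega&\sqrt\tau B^T\\ \sqrt\tau B&H'\end{pmatrix}.$$

For small $\tau$ this matrix is nonsingular and has the required inertia. Write gradients as $(g,\sqrt\tau w)$. In the coordinates $(g,w)$, recursion 3.1(b) has $H$ replaced by

$$\begin{pmatrix}H_0+\tau\Omega&\tau B^T\\ B&H'\end{pmatrix}.$$

The product $\mathcal M(0)$ is block triangular, with one diagonal block $\frac12I$ and one nilpotent diagonal block. So $\frac12$ is a semisimple eigenvalue. Its eigenspace consists of the vectors with components $\alpha_ig_i^0$ in the first block and $\sum_j\alpha_jw_{(j)}^0$ in the second.

Follow such a vector through one period, dividing its $i$-th component at time $k$ by $g_i^k$. Step $k$ changes this quotient by

$$-\frac{\tau\sigma_k}{g_i^{k+1}}\Big(\Omega_{ii}a_i^kg_i^k\alpha_i+\sum_j\alpha_j(B^TD_k'w_{(j)}^k)_i\Big)+O(\tau^2).$$

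In the coordinates $\alpha$, the matrix of Lemma 3.4 is therefore $S-\operatorname{diag}(\Omega_{ii}\chi_i)$. By Lemma 5.1(d), we can choose $\Omega$ so that it equals $A$.

The kernel of $A$ is spanned by $(1,\dots,1)^T$. As $\tau\to0$, Lemma 3.4 yields a simple dominant eigenvalue tending to $\frac12$, with an eigenvector tending to $(g^0,w^0)$. Its orbit has the prescribed signs for small $\tau$. The numbers $R_k$ tend to those of Lemma 5.1, because the new components of the gradient carry the factor $\sqrt\tau$. Thus we have a stable cycle. ∎

*Lemma 5.4.* For all small $\kappa$ there is a stabilizing block with $H'$ positive definite.

*Proof.* We use blocks with one variable, which we call cells. Take a pattern with letter $+$ at time $0$, and denote its gains by $e^k$. Put $H'=1/e^0$, so that the factor at time $0$ vanishes. Choose $w^0=2$, and choose $w^1,\dots,w^{N-1}$ with the prescribed signs, independently of $\kappa$.

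Write $B=(\lambda_j\beta_j)_j$. Then $-Bs^k=\sum_j\beta_j(g_j^{k+1}-g_j^k)$. Since $\sigma_k\to0$ for $k\ge1$, (6) gives

$$w_{(j)}^k=\beta_j\big(g_j^k-g_j^0+o(1)\big),\qquad k=1\dots N.$$

By Lemma 5.1(a), the equations $w^k=\sum_jw_{(j)}^k$, $k=1\dots N$, for the $\beta_j$ have a nonsingular limit. As $w^N=1$, we obtain

$$\beta_0\to-2/\vartheta,\qquad\beta_j\to(-1)^j(w^j-1)\quad(j\ge1).$$

Consequently $w_{(0)}^0\to2$ and $w_{(0)}^k\to1$ for $k\ge1$. For $j\ge1$ we have $w_{(j)}^k\to(w^j-1)\delta_{jk}$.

Insert these limits and Lemma 5.1(c) into (7). The entries $S_{0j}$ remain bounded. For $i\ge1$ we get

$$g_i^0S_{ij}\to0\quad(j\ne0,i),\qquad g_i^0S_{i0}\to\nu_i:=2(-1)^i(w^i-1)\Big(\frac{e^0}{a_i^0}-\frac{e^i}{a_i^i}\Big). \tag{8}$$

We claim that some positive combination of finitely many such vectors $\nu\in\mathbb R^{N-1}$ has only positive components. Otherwise, the separation theorem gives a non-zero $\mu\ge0$ with $\mu^T\nu\le0$ for all cells. We show in four steps that $\mu=0$.

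1. Let $a_i^0\ne a_i^i$. Use the constant pattern, with $w^i=1\pm\frac12$ and $w^k=1$ for the other $k\ge1$. Only $\nu_i$ is non-zero, and it takes both signs. Hence $\mu_i=0$. In the remaining steps we may assume $a_i^0=a_i^i$, so that $\nu_i$ is a fixed non-zero multiple of $(w^i-1)(e^0-e^i)$.
2. Let $J\le i\le2J$. Both $\pi_0$ and $\pi_i$ have the letter $+$ at times $0$ and $i$. They give $e^0-e^i=\bar e-1$ and $1-\bar e$, respectively. Letting $w^i\to\infty$ in both cases shows that $\mu_i=0$.
3. Let $i>2J$, and proceed by increasing $i$. Use $\pi_i$, with $w^k=1$ for all $k\ge1$ outside its window. We already know that $\mu$ vanishes at the earlier times of the window. The choices $w^i=1\pm\frac12$ give $\mu_i=0$.
4. Let $i<J$. Use $\pi_0$, with $w^i=1\pm\frac12$ and $w^k=1$ for the other $k$ with $1\le k<J$. Since $\mu_k=0$ for $k\ge J$, we obtain $\mu_i=0$.

This proves the claim. Scale the corresponding cells and form their direct sum. For this block the limits of $g_i^0S_{i0}$ are all positive, and the first relation in (8) still holds.

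On the differences $\alpha_i-\alpha_0$, the matrix $A$ induces the matrix $(A_{ij}-A_{0j})_{i,j\ge1}$. Multiply its $i$-th row by the positive number $g_i^0$, which tends to zero. The diagonal entry then has a negative limit, and the other entries tend to zero. So the induced matrix is strictly diagonally dominant with negative diagonal. By Gershgorin's theorem, its eigenvalues have negative real part. ∎

*Lemma 5.5.* For all small $\kappa$ there is a block with two variables and $H'$ indefinite.

*Proof.* Give the second variable the constant pattern. Give the first one $\pi_{J+1}$ or $\pi_{J+2}$, chosen so that the first time $l$ at which its gain differs from $1$ is even. Then $l\ge2$, and $D_k'=I$ for $k<l$.

We work in the orthonormal basis $(1,\pm1)^T/\sqrt2$. There $D_l'$ becomes a positive definite matrix $F$ with $F_{12}\ne0$. For $0\le\gamma\le1$ take, in this basis,

$$H'=\operatorname{diag}(\lambda,-\gamma),\qquad\sigma_l\lambda=\frac{1+\sigma_l\gamma F_{22}}{F_{11}+\sigma_l\gamma\det F}.$$

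This choice makes the factor at time $l$,

$$\begin{pmatrix}1-\sigma_l\lambda F_{11}&-\sigma_l\lambda F_{12}\\ \sigma_l\gamma F_{12}&1+\sigma_l\gamma F_{22}\end{pmatrix},$$

singular. Let $T$ be the product of the factors at times $l,\dots,N-1$, and put $Q(s)=\prod_{k<l}(1-\sigma_ks)$. The product over the whole period has determinant zero and trace

$$T_{11}Q(\lambda)+T_{22}Q(-\gamma). \tag{9}$$

For $\gamma=0$, the second row of $T$ is $(0,1)$. Hence $T_{11}=0$ and the trace is $1$.

For $\gamma=1$, the factors after time $l$ differ from $I$ by $o(1)$ in the first row and by $o(\sigma_l)$ in the second. Therefore

$$T_{12}\to-F_{12}/F_{11},\qquad T_{21}/\sigma_l\to F_{12},\qquad T_{22}\to1 .$$

From $\det T=0$ we get $T_{11}/\sigma_l\to-F_{12}^2/F_{11}<0$. Since $l$ is even, $Q(\lambda)$ is positive. Its first two factors show that $\sigma_lQ(\lambda)$ is at least a positive multiple of $\kappa^{1-l}$, while $Q(-1)$ is bounded. So (9) tends to $-\infty$.

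For small $\kappa$, the trace thus vanishes at some $0<\gamma<1$. There the product is nilpotent. Any vectors $w^k$ with the prescribed signs complete the block. ∎

We can now state the main result.

*Theorem 5.6.* Let $0<c<\frac12$, $0<\psi\le\frac12$, $\epsilon>0$ and $0<\omega<1$. For a forgetful sign rule the following are equivalent.

- (1) The rule is not static.
- (2) For some dimension $n$, some $f\in C^2(X)$ and some recurrent initial states, SCP has an attracting saddle point.

If these conditions hold, then $f$ can be chosen quadratic, and $n$ such that the rule is robustly trapped in dimension $n$. If $p$ or $q$ is not constant on the recurrent states, the saddle point can have any prescribed positive number of negative eigenvalues.

*Proof.* Theorem 3.5 shows that (2) implies (1).

Assume (1). If $p$ and $q$ are both constant on the recurrent states, Theorem 4.2(2) applies. Otherwise we may assume, after a reflection, that $p$ is not constant. The reflected rule is again forgetful and has the same recurrent states.

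Fix $\kappa$ so small that Lemmas 5.1, 5.4 and 5.5 hold. To the block of Lemma 5.4, add the prescribed number of copies of the block of Lemma 5.5, with their vectors $w^k$ multiplied by a small $\zeta>0$. This changes $S$ by $O(\zeta^2)$, so the direct sum is still stabilizing. Lemma 5.3 and Corollary 3.3 complete the proof. ∎

## 6 Conclusion

The guarantee of stationarity for SCP cannot be strengthened to convergence to local minimizers from almost every starting point, even for generic objectives. Among bounded, forgetful sign rules, neither other factors nor a longer memory removes the obstruction. For the line search parameters considered, the only such rules without attracting saddle points are those that settle on equal constant distances.

The open sets we construct may be small, and we make no claim about how often they are met in applications. Our results do not cover the oscillation rule without bounds on the distances, or strategies that use function values, curvature estimates or random numbers.

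## References

- Kato, T. 1976: *Perturbation theory for linear operators*, 2nd edn. Berlin: Springer
- Lee, J.D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M.I.; Recht, B. 2019: First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311-337
- Meerkov, S.M. 1980: Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25, 755-762
- Muşat, A.-A.; Boumal, N. 2025: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804
- Muşat, A.-A.; Boumal, N. 2026: A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782
- Nouiehed, M.; Lee, J.D.; Razaviyayn, M. 2018: Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024
- Svanberg, K. 1987: The method of moving asymptotes – a new method for structural optimization. *Int. J. Num. Meth. Eng.* 24, 359-373
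- Svanberg, K. 2002: A class of globally convergent optimization methods based on conservative convex separable approximations. *SIAM J. Optim.* 12, 555-573
- Zillober, C. 1993: A globally convergent version of the method of moving asymptotes. *Struct. Optim.* 6, 166-174
- Zillober, C. 2001: Global convergence of a nonlinear programming method using convex approximations. *Numer. Algorithms* 27, 265-289
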